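# Investment Software That Sees Only the Total Power: A Halving Law for Volunteer Computing with Arrivals and Departures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the volunteer computing game of Dhamal et al., in which players with linear costs and no capacity limits arrive, depart, and share a reward in proportion to their power. We ask what happens if a player's software sees only the total invested power. Each player chooses a nonincreasing schedule specifying its share of that total, and we study pure equilibria. A fixed set of identical players can then keep the entire monopoly utility, however many they are. We show that arrivals and departures destroy such equilibria. If a profile is an equilibrium for all arrival and departure rates, then $n$ identical players who are present keep at most a fraction $n2^{1-n}$ of the monopoly utility, and this is tight. For given rates, let $N$ identical players be present independently with stationary probability $p\in(0,1)$. Their best symmetric equilibrium keeps exactly the fraction $Np(1-p/2)^{N-1}$, and every equilibrium keeps at most $2e^{-Np(1-p)/40}$. The first and last bounds extend to heterogeneous players as guarantees on the total power. Finally, if schedules depend only on a player's own cost and form an equilibrium for all finite populations and all rates, the outcome is that of a second-price auction.

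## 1 Introduction

In volunteer computing, a center pays for computational power supplied by players who come and go. Dhamal et al. [1] model this as a stochastic game whose state is the set of players present. Each player delegates its investment to software configured in advance. In their first scenario (blockchain mining), equilibrium software does not need to know the state. In their second scenario (volunteer computing), equilibrium investments do depend on the state, and $n$ identical players keep about a fraction $1/n$ of the reward.

A machine can seldom see who else is online, but the total power is easy to publish. Moreover, the equilibrium investment in the second scenario is a function of the total power and the player's own cost. So publishing the total appears to remove the need to know the state, as the same authors point out in [3].

However, once the other machines react to the total, a player can exploit their reaction: when it invests more, they retreat. This raises the question that we study. *Which software do the players choose when it sees only the total power, and how much of the reward do they keep?*

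Without arrivals and departures, the answer can be very bad for the center. Each machine can defend its share by matching every increase, and the players then behave as one monopolist. We show that with arrivals and departures, their utilities are exponentially small in their number. The reason is that a player can stand in for an absent rival and collect the rival's share along with its own.

Our results concern pure equilibria in the monotone schedules defined in Section 2.

- **Equilibria that hold for all rates.** With $n$ players of cost at most $c$ present, the center obtains at least a fraction $1-n2^{1-n}$ of the power that its reward would buy at price $c$ (Proposition 1). For identical players using a common schedule, the achievable utilities are exactly the nonnegative sequences that start at the monopoly utility and at least halve with each additional player (Proposition 2).
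- **Software that uses only its owner's cost.** If such software is in equilibrium for all finite populations and all rates, then the total power and the utilities are uniquely determined (Proposition 3).
- **Equilibria for given rates, with a stationary initial state.** We determine the best symmetric equilibrium for equal costs (Proposition 4). We also bound every equilibrium, allowing different schedules, costs and rates (Proposition 5). For identical players with fixed rates, this bound is exponentially small in their number.

### 1.1 Preliminaries

**Share Auction.** In a share auction [4], each bidder submits the fraction of a divisible good that it demands at each price. The good is sold at the price where the fractions add up to one. In our setting, the good is the reward and the total power acts as the price.

**Ex Post Equilibrium.** A profile is an ex post equilibrium if no player would deviate even after learning the uncertain data. Here, the uncertain datum is the set of players present.

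### 1.2 Related Work

The two scenarios of [1] are developed further in [2] and [3]. In these works, a deviating player takes its rivals' investments in each state as given. We let it take their software as given. Writing contest equilibria in terms of the total investment is standard; see Cornes and Hartley [5].

Wilson [4] shows that share auctions have equilibria whose underpricing does not vanish as bidders are added. Klemperer and Meyer [6] use uncertain demand to narrow down equilibria in supply functions. Underpricing nevertheless survives random noncompetitive demand [7], [8]. Known remedies alter the auction, through its rationing rule [9] or its supply [10], [11]. We keep the standard rules.

The idea that random absences discipline bidders is due to Swinkels [12]. Feldman et al. [13] build on it to show that uniform price auctions lose only an $O(1/\sqrt N)$ fraction of the welfare. They allow much more general valuations than ours, but each bidder wants a bounded number of units out of a growing supply. Our players are not small in this sense, since each would profitably take the whole good. Our bounds also concern the price, about which efficiency says nothing when players are identical.

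Exponential convergence to competition is known in Bertrand pricing with randomly inactive firms [14] and in sequential contests [15]. In those models, players cannot commit to schedules that punish a rival's expansion. Holzman and Monderer [16] require equilibrium for every subset of bidders in their study of VCG auctions, and Section 3 uses the same requirement.

We are not aware of an earlier halving law for share auctions, or of an exponential bound covering all pure equilibria under random participation.

## 2 Our Model

**Players.** We use Scenario 2 of [1]. There is a set $\mathcal U$ of $N$ strategic players, and fixed players who invest a total power $\ell>0$. The center pays $r\beta$ per unit time, in proportion to invested power, until an independent exponential time with rate $\beta$. Player $i$ pays $c_i$ per unit of power per unit time. All cost parameters lie in $(0,r\beta/\ell)$, the range in which a profit is possible.

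**Arrivals and Departures.** Independently of the others, player $i$ arrives at rate $\lambda_i>0$ and departs at rate $\mu_i>0$. The state is the set $S$ of strategic players present. Under the stationary distribution $\pi$, players are present independently, with probabilities $p_i=\lambda_i/(\lambda_i+\mu_i)$. Software is configured without seeing the state, and we take the initial state to have distribution $\pi$. We write $\mathbb P$ and $\mathbb E$ for probability and expectation under $\pi$.

**Schedules.** Let $z$ be the total strategic power, so that the total power is $\psi=z+\ell$. A *schedule* is a nonincreasing, right-continuous function $\sigma_i:[0,\infty)\to[0,\infty)$ that tends to $0$. It offers the power $z\sigma_i(z)$ when the strategic total is $z$. Monotonicity means that the offer grows at most proportionally with $z$.

For instance, a constant investment $x>0$ is the schedule $\min\{2,x/z\}$. The Markov perfect equilibrium (MPE) of [1] is reproduced by the schedules

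$$\sigma_i(z)=\min\Big\{2,\ \frac{\psi}{z}\Big(1-\frac{c_i\psi}{r\beta}\Big)^+\Big\}.\tag{1}$$

**Outcome in a State.** Let $\sigma_S=\sum_{j\in S}\sigma_j$. The strategic power settles instantly at

$$z^{(S)}=\min\{z\ge0:\sigma_S(z)\le1\},$$

which is nondecreasing in $S$. Player $i\in S$ invests $a_i^{(S)}z^{(S)}$. Jumps in the schedules are rationed by the usual pro rata rule:

$$a_i^{(S)}=(1-\theta)\,\sigma_i(z^{(S)})+\theta\,\sigma_i(z^{(S)}-),$$

where $\theta\in[0,1]$ makes the shares sum to $1$. By convention, $\sigma_i(0-)=\sigma_i(0)+1$.

The *residual share* of player $i$ is the nondecreasing function $\rho_i^{(S)}(z)=1-\sigma_{S\setminus\{i\}}(z)$. Whatever schedule player $i$ uses,

$$0\le a_i^{(S)}\le\rho_i^{(S)}(z^{(S)}).\tag{2}$$

**Utility Function.** For a cost parameter $c$, let

$$G_c(z)=\frac{rz}{z+\ell}-\frac{cz}{\beta}=r\Big(1-\frac{\ell}{\psi}\Big)\Big(1-\frac{c\psi}{r\beta}\Big).$$

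The utility of player $i$ in state $S$ is $u_i^{(S)}=a_i^{(S)}G_{c_i}(z^{(S)})$ if $i\in S$, and $0$ otherwise. Its profit per unit time is $\beta u_i^{(S)}$. By stationarity, its expected utility over the run is $R_i=\mathbb E[u_i]$. The zero schedule gives utility $0$ in every state.

The function $G_c$ is strictly concave. It vanishes at $0$ and at the *break-even power* $b_c$. It attains its maximum, the *monopoly utility* $M_c$, at $m_c$. Here,

$$b_c=\frac{r\beta}{c}-\ell,\qquad m_c=\sqrt{\frac{r\beta\ell}{c}}-\ell,\qquad M_c=r\Big(1-\sqrt{\frac{c\ell}{r\beta}}\Big)^2.$$

**Margin.** Let $\overline G_c(z)=\max_{y\ge z}G_c(y)^+$. This function is continuous. It equals $M_c$ on $[0,m_c]$, decreases strictly on $[m_c,b_c]$, and is $0$ thereafter. The *margin* in state $S$ is

$$Y_c^{(S)}=\overline G_c(z^{(S)})/M_c\in[0,1].$$

If all players have cost $c$, their total utility in state $S$ is at most $M_cY_c^{(S)}$. For arbitrary costs,

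$$\psi^{(S)}\ge\big(1-Y_c^{(S)}\big)\frac{r\beta}{c}.\tag{3}$$

This is immediate unless $m_c\le z^{(S)}\le b_c$. In that range, put $t=\sqrt{c\ell/(r\beta)}$. Then $1-\ell/\psi^{(S)}\ge1-t$, and so $1-c\psi^{(S)}/(r\beta)\le(1-t)Y_c^{(S)}$.

**Equilibrium.** A *schedule equilibrium* (SE) is a pure Nash equilibrium in schedules, with utilities $R_i$. A profile is a *rate-free SE* if it is an SE for all positive arrival and departure rates. The equilibria in [1] are likewise independent of the rates.

Since $\pi$ can be made to concentrate on any one state, a profile is a rate-free SE if and only if no deviation increases any $u_i^{(S)}$. So rate-free SEs are precisely the ex post equilibria.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $p_i$ | stationary probability that player $i$ is present |
| $\sigma_i$ | schedule of player $i$ |
| $z^{(S)},\ \psi^{(S)}$ | strategic power and total power in state $S$ |
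| $a_i^{(S)},\ \rho_i^{(S)}$ | share and residual share of player $i$ |
| $u_i^{(S)},\ R_i$ | utility in state $S$ and expected utility |
| $m_c,\ b_c$ | monopoly power and break-even power at cost $c$ |
| $M_c,\ Y_c^{(S)}$ | monopoly utility and margin at cost $c$ |

**Two Benchmarks.** Let $n\ge2$ players of cost $c$ be present.

First, suppose that they use (1), and let $\ell\to0$. Each rival of player $i$ takes the share $s=1-c\psi/(r\beta)$. By choosing $\psi$, player $i$ can obtain
$$\max_s\ rs\big(1-(n-1)s\big)=\frac{r}{4(n-1)}.$$
For $n\ge3$, this exceeds its MPE utility $r/n^2$.

Second, suppose that nobody ever arrives or departs. Let every schedule equal $2$ on $[0,m_c)$, $1/n$ on $[m_c,b_c)$, and $0$ thereafter. Each player obtains $M_c/n$, and by (2) no deviation gives more. So the players keep the whole monopoly utility for every $n$. This is Wilson's phenomenon [4].

### Deviating to a Floor

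Our general bounds use a single kind of deviation. A player keeps its schedule, except that it never lets the strategic power fall below a chosen level.

**Lemma 1.** *In any SE, for every player $i$, every cost parameter $c\ge c_i$, and every $y\ge0$,*

$$\sum_{S\ni i:\ z^{(S)}\le y}\pi(S)\Big[\rho_i^{(S)}(y)\,G_c(y)-a_i^{(S)}G_c(z^{(S)})\Big]\le0.$$

*In a rate-free SE, each bracket is nonpositive.*

*Proof.* Take $y'>y$ such that no $z^{(S)}$ lies in $(y,y']$. Let player $i$ deviate to $\sigma_i+2\cdot\mathbf 1_{[0,y')}$, and consider a state $S\ni i$.

If $z^{(S)}>y$, the outcome is unchanged. If $z^{(S)}\le y$, the strategic power becomes $y'$, and each rival $j$ has a share in $[\sigma_j(y'),\sigma_j(y)]$. By right-continuity, the utility of $i$ tends to $\rho_i^{(S)}(y)G_{c_i}(y)$ as $y'\downarrow y$. This proves both claims for $c=c_i$.

For $c>c_i$, write

$$G_{c_i}(z)=\Big(1-\frac{c_i}{c}\Big)\frac{rz}{z+\ell}+\frac{c_i}{c}\,G_c(z).$$

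The first term is nonnegative and increasing in $z$. Also, $y\ge z^{(S)}$, and hence $\rho_i^{(S)}(y)\ge a_i^{(S)}\ge0$ by (2). So the bracket for $c_i$ is at least $c_i/c$ times the bracket for $c$, and both claims follow. ∎

## 3 All Rates: Analysis of Rate-Free SE

We begin with the halving law. It requires no symmetry of schedules or costs.

**Proposition 1.** *In any rate-free SE, if a state $S$ contains $n\ge1$ players with cost parameters at most $c$, then*

$$Y_c^{(S)}\le n\,2^{1-n}\qquad\text{and}\qquad\psi^{(S)}\ge\big(1-n\,2^{1-n}\big)\frac{r\beta}{c}.$$

*Proof.* Removing players cannot decrease the margin. So we may assume that $S$ consists of these $n$ players. We use induction on $n$; the bound on the margin is trivial for $n\le2$.

Let $n\ge3$ and $y=\max\{z^{(S)},m_c\}$. We may assume that $Y_c^{(S)}>0$, so that $G_c(y)=M_cY_c^{(S)}>0$. Since $\sigma_S(y)\le1$, there are numbers $s_i\ge\sigma_i(y)$ with $\sum_{i\in S}s_i=1$. Choose $j$ with $s_j\ge1/n$, and let $T=S\setminus\{j\}$.

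We have $z^{(T)}\le y$, and $\rho_i^{(T)}(y)\ge s_i+s_j$ for every $i\in T$. Lemma 1 gives

$$(s_i+s_j)\,G_c(y)\le a_i^{(T)}G_c(z^{(T)}).$$

Sum this over $i\in T$. The coefficients on the left add up to $1+(n-2)s_j\ge2(n-1)/n$. Hence

$$Y_c^{(S)}\le\frac{n}{2(n-1)}\,Y_c^{(T)}\le\frac{n}{2(n-1)}\,(n-1)\,2^{2-n}=n\,2^{1-n}.$$

The bound on $\psi^{(S)}$ follows from (3). ∎

The next result shows that the bound on the margin can be attained in all states at once.

**Proposition 2.** *Let $N\ge2$ players have the same cost $c$. There is a rate-free SE with a common schedule, giving each present player the utility $w_n$ when $n$ players are present, if and only if*

$$w_1=M_c\qquad\text{and}\qquad0\le w_{n+1}\le w_n/2\quad(1\le n<N).$$

*Proof.* We omit the subscript $c$.

*Necessity.* A lone player obtains the maximum possible utility $M$ from the schedule $2\cdot\mathbf 1_{[0,m)}$. So $w_1=M$. The zero schedule shows that every $w_n\ge0$.

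Let $y$ be the strategic power with $n+1$ players. Then $G(y)=(n+1)w_{n+1}\ge0$, and the common schedule is at most $1/(n+1)$ at $y$. With $n$ players, the residual share at $y$ is therefore at least $2/(n+1)$. Lemma 1 gives $w_n\ge2w_{n+1}$.

*Sufficiency.* Define $\sigma=2$ on $[0,m)$, $\sigma=0$ on $[b,\infty)$, and

$$\sigma(z)=\max_{2\le k\le N}\ \frac{1}{k-1}\Big(1-\frac{w_k}{G(z)}\Big)^+\qquad(m\le z<b).\tag{4}$$

This is a schedule. Since $0\le nw_n\le M$, there is a unique $z_n\in[m,b]$ with $G(z_n)=nw_n$. We claim that the strategic power with $n$ players is $z_n$.

For $n=1$, this holds because $\sigma(m)\le1$. Let $n\ge2$. If $m\le z<z_n$, then $G(z)>nw_n$, and the term $k=n$ gives $\sigma(z)>1/n$. It remains to check that $\sigma(z_n)\le1/n$. If $w_n=0$, then $z_n=b$ and $\sigma(z_n)=0$. Otherwise, the inequality is equivalent to

$$w_k\ge(n-k+1)\,w_n\qquad(2\le k\le N).$$

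This is trivial for $k>n$. For $k\le n$, it follows from $w_k\ge2^{n-k}w_n$. So the claim holds, and each player obtains $w_n$.

A lone player cannot exceed $M$. Suppose that one of $n\ge2$ players deviates, and that the strategic power becomes $z$. Its rivals' schedules force $z\ge m$. If $z\ge b$, its utility is at most $0$. Otherwise, by (2) and (4), its utility is at most $(1-(n-1)\sigma(z))G(z)\le w_n$. ∎

We call (4) with $w_n=2^{1-n}M_c$ the *halving schedule*. Under it, a player is indifferent between keeping its own share and also standing in for one absent rival.

We now turn to existence for heterogeneous players. Dhamal et al. [1] note that cost parameters may be neither commonly known nor truthfully declared. So it is natural to look for software that uses only its owner's cost.

Call a family of schedules $(\sigma_c)_{0<c<r\beta/\ell}$ *universal* if, for every finite population, the profile in which each player $i$ uses $\sigma_{c_i}$ is a rate-free SE. Let

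$$\sigma_c^*=\mathbf 1_{[0,m_c)}+\mathbf 1_{[0,b_c)}.$$

For $i\in S$, let $b'_i=\max_{j\in S\setminus\{i\}}b_{c_j}$, with $b'_i=0$ if $i$ is alone.

**Proposition 3.** *The family $(\sigma_c^*)$ is universal. Moreover, every universal family has the following outcome in every nonempty state.*

1. *If player $i$ is the unique cheapest player present, it alone invests, and its investment is $\max\{m_{c_i},b'_i\}$.*
2. *If several players share the lowest cost $c$, the strategic power is $b_c$ and all utilities are $0$.*

*Proof.* Consider the property

$$\sigma_c\ge1\ \text{ on }[0,b_c),\qquad\sigma_c=0\ \text{ on }[b_c,\infty).\tag{5}$$

Suppose that the rivals of $i$ satisfy (5). By (2), player $i$ has share $0$ whenever the strategic power is below $b'_i$. For any $y>b'_i$, the schedule $2\cdot\mathbf 1_{[0,y)}$ gives it the whole share at $y$. So the supremum of its attainable utilities is $\overline G_{c_i}(b'_i)$.

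*Existence.* The schedules $\sigma^*_c$ satisfy (5). If $b_{c_i}>b'_i$, player $i$ obtains the whole share at $\max\{m_{c_i},b'_i\}$, which attains the supremum. If $b_{c_i}\le b'_i$, the strategic power is at least $b_{c_i}$, and player $i$ has share $0$ if it is larger. Its utility is then $0$, which is again the supremum.

*Uniqueness.* We show that every universal family satisfies (5).

Suppose that $\sigma_c(z)>0$ for some $z\ge b_c$. With more than $1/\sigma_c(z)$ players, all of cost $c$, the strategic power exceeds $b_c$. Their utilities are then negative, which is impossible in equilibrium. This proves the second part of (5).

Next, fix $z<b_c$, and choose a cost $d$ with $z<b_d<b_c$. Consider one player of cost $c$ together with $n$ players of cost $d$. Let $z_n$ be the strategic power and $a_n$ the share of the first player. Proposition 1, applied with cost $d$, gives $\liminf z_n\ge b_d$.

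The first player can obtain the whole share at any $y>b_d$. Hence

$$a_n\,\overline G_c(z_n)\ge\overline G_c(b_d)>0.$$

Since $\overline G_c$ is continuous and nonincreasing, $a_n\to1$. For large $n$ we have $z<z_n$, and so $\sigma_c(z)\ge\sigma_c(z_n-)\ge a_n$. This proves the first part of (5).

A unique cheapest player $i$ must therefore obtain $\overline G_{c_i}(b'_i)>0$. This is possible only with the whole share at $\max\{m_{c_i},b'_i\}$. If the lowest cost $c$ is shared, (5) forces $z^{(S)}=b_c$ and gives every costlier player the share $0$. ∎

The schedule $\sigma_c^*$ is the familiar strategy of staying in an ascending auction up to one's value [17]. The new part of Proposition 3 is that no other outcome is possible. In particular, universal software concentrates all strategic computation on the cheapest players present, whereas the MPE of [1] can spread it over players with different costs.

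## 4 Given Rates: Analysis of SE

An SE for given rates need not be rate-free. A deviation that helps in one state may hurt in another, and the software cannot see which state it is in. So the proof of Proposition 1 no longer applies. We first show that this does not help the players in symmetric equilibria.

**Proposition 4.** *Let $N\ge2$ players have the same cost $c$ and arbitrary positive rates. In any SE with a common schedule,*

$$R_i\le M_c\,p_i\prod_{j\ne i}\Big(1-\frac{p_j}{2}\Big)\qquad\text{for every }i.$$

*The halving schedule attains all these bounds simultaneously.*

*Proof.* We omit the subscript $c$. Let $\sigma$ be the common schedule, let $z_n$ be the strategic power of $n$ copies of $\sigma$, and let $w_n=G(z_n)/n$. Let $P_n$ be the probability that exactly $n-1$ rivals of $i$ are present. Then $P_n>0$ for $1\le n\le N$, and $R_i=p_i\sum_nP_nw_n$.

*Step 1: $w_n\ge0$ for $n\le N$.* Let player $i$ deviate to $\sigma\mathbf 1_{[0,b)}$. This changes nothing when $z_n<b$, and gives utility $0$ when $z_n\ge b$. It would be profitable if some $w_n$ were negative.

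*Step 2: Halving holds on average.* Put $d_n=w_n-2w_{n+1}$. We show that

$$A_L:=\sum_{n=1}^{L}P_nd_n\ge0\qquad(1\le L<N).\tag{6}$$

Let $y=z_{L+1}$, and take $y'>y$ such that none of $z_1,\dots,z_N$ lies in $(y,y']$. Let player $i$ double its schedule on $[0,y')$. Consider a state with $n$ players, including $i$.

- If $n\le L$, the strategic power becomes $z_{n+1}$. When this is positive, player $i$ has the share $2/(n+1)$. In either case, its utility is $2w_{n+1}$.
- If $n>L$ and $z_n>y$, the outcome is unchanged.
- If $n>L$ and $z_n=y$, the new strategic power lies in $[y,y']$. If it equals $y>0$, player $i$ has the share $2/(n+1)\ge1/n$. If it exceeds $y$, each rival has a share of at most $\sigma(y)\le1/n$, so player $i$ again has at least $1/n$. Since $G(y)\ge0$ and $G(0)=0$, the lower limit of its utility as $y'\downarrow y$ is at least $w_n$.

The deviation is unprofitable, so letting $y'\downarrow y$ gives (6).

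*Step 3: Summation.* We have $w_n=2^{1-n}w_1-\sum_{k<n}2^{k-n}d_k$. With $P_n=0$ for $n>N$, this gives

$$\sum_nP_nw_n=w_1\sum_nP_n2^{1-n}-\sum_{k=1}^{N-1}P_kd_kh_k,\qquad h_k=\sum_{j\ge1}2^{-j}\frac{P_{k+j}}{P_k}.$$

The polynomial $\sum_nP_nx^{n-1}=\prod_{j\ne i}(1-p_j+p_jx)$ has only real roots. By Newton's inequalities, $P_n^2\ge P_{n-1}P_{n+1}$. So each ratio $P_{k+j}/P_k$ is nonincreasing in $k$, and $h_1\ge\dots\ge h_N=0$. Summation by parts and (6) give

$$\sum_{k=1}^{N-1}P_kd_kh_k=\sum_{L=1}^{N-1}A_L(h_L-h_{L+1})\ge0.$$

The bound follows, since $w_1\le M$ and $\sum_nP_n2^{1-n}=\prod_{j\ne i}(1-p_j/2)$. The halving schedule is an SE by Proposition 2, and it has $w_1=M$ and every $d_k=0$. ∎

If all $p_j=p$, the best total utility is $M_cNp(1-p/2)^{N-1}$. As $p\uparrow1$, this tends to $M_cN2^{1-N}$, whereas with no departures the players can keep $M_c$. So arbitrarily rare absences destroy the symmetric monopoly equilibrium. A player can confine its deviation to low values of the total power, which occur only when somebody is absent.

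We now drop all symmetry. Fix an SE, a cost parameter $c$, and sets $\emptyset\ne K\subseteq J\subseteq\mathcal U$ such that $c_i\le c$ for all $i\in K$. Write $Y=Y_c$, and define

$$\nu=\sum_{i\in K}p_i,\qquad\Omega=\sum_{j\in J}\frac{\lambda_j}{\mu_j},\qquad k^{(S)}=|S\cap K|,\qquad\omega^{(S)}=1-\sum_{j\in S\setminus J}a_j^{(S)}.$$

In a nonempty state, $\omega^{(S)}$ is the combined share of $J$. The main case is $J=\mathcal U$, where $\omega\equiv1$.

The next lemma combines two facts. An unclaimed share tempts every player present, so little can be left unclaimed in equilibrium. On the other hand, the departure of a player leaves its share unclaimed, however the shares are divided.

**Lemma 2.** *For every $h>0$ and $v\in(0,1]$,*

$$\mathbb E\big[\omega\,\mathbf 1\{Y\ge v\}\big]\le\mathbb P(k<h+2)+\frac{\Omega}{hv}\,\mathbb E\big[\omega\,(Y-v)^+\big].$$

*Proof.* Let $y\in[m_c,b_c)$ satisfy $G_c(y)=vM_c$. The conditions $Y^{(S)}\ge v$, $z^{(S)}\le y$ and $\sigma_S(y)\le1$ are equivalent. Call a state *low* if they hold.

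Let $e^{(S)}=(1-\sigma_S(y))^+$ be the unclaimed share at $y$. It vanishes outside low states. For a nonempty low state $S$ and any set $I$ of players, the inequalities $a_j^{(S)}\ge\sigma_j(y)$ give

$$e^{(S)}+\sigma_{S\cap I}(y)=1-\sigma_{S\setminus I}(y)\ge\sum_{i\in S\cap I}a_i^{(S)}.\tag{7}$$

*An upper bound on the unclaimed share.* Let $S$ be low with $k^{(S)}\ge1$. We have $\rho_i^{(S)}(y)=e^{(S)}+\sigma_i(y)$. So (7), with $I=K$, gives

$$\sum_{i\in S\cap K}\rho_i^{(S)}(y)\ge\big(k^{(S)}-1\big)e^{(S)}+\sum_{i\in S\cap K}a_i^{(S)}.$$

Sum Lemma 1 over $i\in K$ and divide by $M_c$. Using $G_c(z^{(S)})\le M_cY^{(S)}$ and $\sum_{i\in S\cap K}a_i^{(S)}\le\omega^{(S)}$, we obtain

$$v\,\mathbb E\big[(k-1)^+e\big]\le\mathbb E\big[\omega\,(Y-v)^+\big].\tag{8}$$

*A lower bound on the unclaimed share.* Let $S$ be low with $k^{(S)}\ge h+2$. By (7), with $I=J$,

$$\sum_{j\in S\cap J}e^{(S\setminus\{j\})}=|S\cap J|\,e^{(S)}+\sigma_{S\cap J}(y)\ge\omega^{(S)}.$$

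Each state $T=S\setminus\{j\}$ in this sum satisfies $k^{(T)}-1\ge h$ and $\pi(S)=(\lambda_j/\mu_j)\pi(T)$. Multiply by $\pi(S)$ and sum over these $S$. Each pair $(T,j)$ occurs at most once, so

$$\mathbb E\big[\omega\,\mathbf 1\{Y\ge v,\ k\ge h+2\}\big]\le\Omega\,\mathbb E\big[e\,\mathbf 1\{k-1\ge h\}\big]\le\frac{\Omega}{h}\,\mathbb E\big[(k-1)^+e\big].$$

Combining this with (8) and $\omega\le1$ proves the lemma. ∎

**Proposition 5.** *In every SE, for all $c$, $K$ and $J$ as above,*

$$\mathbb E[\omega\,Y_c]\le2\exp\Big(-\frac{\nu^2}{40\,\Omega}\Big).$$

*In particular, with $J=\mathcal U$,*

$$\mathbb E[\psi]\ge\Big(1-2e^{-\nu^2/(40\Omega)}\Big)\frac{r\beta}{c}.$$

*If all $N$ players have cost $c$ and presence probability $p$, then every SE, symmetric or not, satisfies*

$$\sum_iR_i\le2M_c\,e^{-Np(1-p)/40}.$$

*Proof.* Note that $\Omega\ge\nu$. If $\nu<8$, the first bound exceeds $1$ and is trivial. So let $\nu\ge8$.

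Put $h=\nu/4$, $A=\Omega/h$ and $\varepsilon=e^{-\nu/8}$. The variable $k$ is a sum of independent indicators with mean $\nu$, and $h+2\le\nu/2$. The Chernoff bound $\mathbb P(k\le\nu/2)\le e^{-\nu/8}$ therefore gives $\mathbb P(k<h+2)\le\varepsilon$.

Define the Lipschitz function

$$\Phi(v)=\mathbb E\big[\omega\,(Y-v)^+\big]=\int_v^1\mathbb E\big[\omega\,\mathbf 1\{Y\ge t\}\big]\,dt.$$

By Lemma 2, $-\Phi'(v)\le\varepsilon+A\Phi(v)/v$ almost everywhere. Equivalently, $-(v^A\Phi(v))'\le\varepsilon v^A$. Integrating from $v$ to $1$ and using $\Phi(1)=0$, we get $\Phi(v)\le\varepsilon v^{-A}$. Hence

$$\mathbb E[\omega Y]\le v+\Phi(v)\le v+\varepsilon v^{-A}.$$

The choice $v=\varepsilon^{1/(A+1)}$ gives $\mathbb E[\omega Y]\le2\varepsilon^{1/(A+1)}$. Since $A+1\le5\Omega/\nu$, the first bound follows.

The second bound follows from (3). For the third, take $K=J=\mathcal U$. Then $\nu=Np$, $\Omega=Np/(1-p)$, and $\sum_iR_i\le M_c\,\mathbb E[Y_c]$. ∎

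Propositions 4 and 5 together show that, for identical players and fixed $p\in(0,1)$, the largest total utility over all SEs is $M_ce^{-\Theta(N)}$. We do not claim that the constant $40$ is sharp. Also, unlike Proposition 4, this bound weakens as $p\uparrow1$.

Taking $J=K$ bounds the total utility of any group with a common cost. That bound involves only the group's own rates, whatever the costs and rates of the other players.

**Application to Share Auctions.** Consider a share auction in which bidder $i$ has a known constant marginal value $V_i$ and participates independently with probability $p_i\in(0,1)$. Read $z$ as the price and $\lambda_j/\mu_j$ as $p_j/(1-p_j)$. Replace $G_c(z)$ by $V-z$, so that $m=0$ and $M=b=V$. Replace the condition $c_i\le c$ by $V_i\ge V$.

Lemma 1 then holds through the decomposition $V_i-z=(V_i-V)+(V-z)$. The proofs of the margin bounds in Propositions 1 and 5 are unchanged. They now bound the relative underpricing $(1-z/V)^+$.

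## 5 Numerical Study

We evaluate our formulas for identical players with $\ell\to0$, so that $M_c\to r$. Table 2 compares the MPE of [1] with the rate-free SE that is best for the players.

**Table 2: Fraction of the reward kept by $n$ players present**

| $n$ | 2 | 3 | 5 | 7 | 10 | 20 | 30 |
|---|---|---|---|---|---|---|---|
| MPE: $1/n$ | 0.5 | 0.33 | 0.2 | 0.14 | 0.1 | 0.05 | 0.033 |
| Best rate-free SE: $n2^{1-n}$ | 1 | 0.75 | 0.31 | 0.11 | 0.020 | $3.8\times10^{-5}$ | $5.6\times10^{-8}$ |

- With two to six players present, software that reacts to the total can benefit the players. From seven players onward, every rate-free SE gives the center more power than the MPE.
- The simulations in [1] use $N=10^4$. For this population with $\lambda=\mu$, the MPE leaves the players about $2\times10^{-4}$ of the reward in the stationary regime. By Proposition 5, every SE leaves them less than $2\times10^{-27}$ of it.

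## 6 Future Work

We do not know whether asymmetric equilibria of identical players can exceed the total utility $M_cNp(1-p/2)^{N-1}$. A first step would be to remove the factor $1-p$ from the exponent in Proposition 5. Our deviations require spare capacity, so it would be useful to determine how much is needed for exponential decay. One could also study convex costs, or software that sees the total power after a delay. Finally, equilibrium utilities are so small that even a slight participation cost would matter, which suggests letting players choose their arrival rates.

## References

[1] S. Dhamal, W. Ben-Ameur, T. Chahed, E. Altman, A. Sunny, and S. Poojary, "A stochastic game framework for analyzing computational investment strategies in distributed computing," arXiv:1809.03143, 2018.

[2] S. Dhamal et al., "Strategic investments in distributed computing: A stochastic game perspective," *Journal of Parallel and Distributed Computing*, vol. 169, pp. 317–333, 2022.

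[3] S. Dhamal et al., "A game theoretic framework for distributed computing with dynamic set of agents," *Annals of Operations Research*, vol. 336, pp. 1871–1904, 2024.

[4] R. Wilson, "Auctions of shares," *Quarterly Journal of Economics*, vol. 93, 1979.

[5] R. Cornes and R. Hartley, "Asymmetric contests with general technologies," *Economic Theory*, vol. 26, 2005.

[6] P. Klemperer and M. Meyer, "Supply function equilibria in oligopoly under uncertainty," *Econometrica*, vol. 57, 1989.

[7] K. Back and J. Zender, "Auctions of divisible goods: On the rationale for the Treasury experiment," *Review of Financial Studies*, vol. 6, 1993.

[8] J. Wang and J. Zender, "Auctioning divisible goods," *Economic Theory*, vol. 19, pp. 673–705, 2002.

[9] I. Kremer and K. Nyborg, "Divisible-good auctions: The role of allocation rules," *RAND Journal of Economics*, vol. 35, 2004.

[10] M. LiCalzi and A. Pavan, "Tilting the supply schedule to enhance competition in uniform-price auctions," *European Economic Review*, vol. 49, 2005.

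[11] D. McAdams, "Modifying the uniform-price auction to eliminate 'collusive-seeming equilibria'," working paper, 2002.

[12] J. Swinkels, "Efficiency of large private value auctions," *Econometrica*, vol. 69, 2001.

[13] M. Feldman, N. Immorlica, B. Lucier, T. Roughgarden, and V. Syrgkanis, "The price of anarchy in large games," in *Proc. STOC*, 2016; arXiv:1503.04755.

[14] M. Janssen and E. Rasmusen, "Bertrand competition under uncertainty," *Journal of Industrial Economics*, vol. 50, 2002.

[15] T. Hinnosaar, "Optimal sequential contests," *Theoretical Economics*, vol. 19, 2024; arXiv:1802.04669.

[16] R. Holzman and D. Monderer, "Characterization of ex post equilibrium in the VCG combinatorial auctions," *Games and Economic Behavior*, vol. 47, 2004.

[17] W. Vickrey, "Counterspeculation, auctions, and competitive sealed tenders," *Journal of Finance*, vol. 16, 1961.
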